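\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tc}{{\overline{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Improving the Weak Threshold by Reweighting:\\ A Short Proof via Rotation Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From i.i.d.\ Gaussian measurements, $\ell_1$ minimization recovers a typical sparse signal up to a sparsity level called the weak threshold. Khajehnejad, Xu, Avestimehr and Hassibi proved that one round of reweighting strictly raises this threshold when the nonzero entries of the signal are Gaussian. Their proof rests on two computations of Grassmann angles. In this paper we give a short proof that needs neither of them, nor any formula for the threshold. It uses only the rotation invariance of the measurement matrix and the textbook bounds on Gaussian singular values. The proof works for every weight larger than one, and for every distribution of nonzero entries that takes arbitrarily small values. In a separate argument we show that the improvement persists for arbitrary amplitudes, including $\pm1$.
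\end{abstract}

\section{Introduction}

In compressed sensing one observes $\y=\A\x$, where $\A$ is an $m\times n$ matrix with $m<n$ and the unknown vector $\x$ has only $k$ nonzero entries. The standard decoder is $\ell_1$ minimization:
\begin{equation}\label{eq:l1}
\min_{\A\z=\y}\|\z\|_1 .
\end{equation}
For i.i.d.\ Gaussian matrices with $m/n\to\delta$, Donoho and Tanner \cite{D,DT} found the sparsity ratio $k/n$ up to which (\ref{eq:l1}) succeeds on almost all supports and sign patterns. This is the \emph{weak threshold} $\mu_W(\delta)$.

Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} showed that a second linear program goes beyond it. Their algorithm solves (\ref{eq:l1}), and then solves it again with a heavier weight outside the $k$ largest entries of the first solution. Their main theorem states that this recovers a signal with $(1+\epsilon_0)\mu_W(\delta)n$ Gaussian nonzero entries, for some $\epsilon_0>0$. The proof has two hard parts. One is a \emph{scaling law}, also found in Xu and Tang \cite{XT}, which measures how stable (\ref{eq:l1}) is just below the threshold. It is proved by matching the internal and external angles of two polytopes, face by face. The other is the threshold of weighted $\ell_1$ minimization, which is imported from the angle exponents computed in \cite{weighted}. The two are linked by the robustness theory of \cite{XH} and by concentration bounds for sums of order statistics.

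\medskip
\noindent\textbf{Our Contributions.} We prove the theorem without these ingredients. The main observation is that the scaling law follows in a few lines from the \emph{definition} of the weak threshold. If the columns of $\A$ on a support set are rotated, the law of $\A$ is unchanged, while the sign pattern turns into any vector of the same Euclidean length. We turn it into a vector with fewer and larger entries, and this gives the required stability. The second observation is that the threshold of the weighted program is never needed. Raising the weight gains a fixed multiple of the mass of a null vector, and misplaced weights lose only its mass on a small set. This comparison holds for all good support estimates at once, so it does not matter that the estimate depends on $\A$.

Reweighted $\ell_1$ minimization was studied empirically by Cand\`es, Wakin and Boyd \cite{CWB}. The earlier proofs of this theorem known to us, in \cite{KXAH} and in outline in \cite{XT,XC}, all use Grassmann angles. We keep their plan of approximate support recovery followed by perfect recovery, and we reprove one elementary lemma of \cite{KXAH}. Two other steps adapt familiar arguments. Lemma~\ref{lem:spread} is an estimate of Kashin type \cite{Kashin}, proved by the sorting argument used in \cite{CRT}. Isolating the coordinates on which a support estimate is wrong is standard in the analysis of weighted $\ell_1$ minimization \cite{FMSY,MS}. Rotation invariance is of course classical, but we have not seen the scaling law derived from it.

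Sections \ref{sec:def} and \ref{sec:model} fix the notation and the model, and list the facts that we quote. Section \ref{sec:alg} states the algorithm and the main theorem, which is proved in Sections \ref{sec:support} and \ref{sec:perfect} and a short appendix. Section \ref{sec:general}, which is not needed for that proof, treats other signals.

\section{Basic Definitions}\label{sec:def}

For $S\subseteq\{1,\dots,n\}$ we write $\overline S$ for its complement, $\one_S$ for its indicator vector, and $\A_S$ for the matrix of the columns indexed by $S$. The vector $\x_S$ agrees with $\x$ on $S$ and vanishes elsewhere. A \emph{$k$-support} of a vector is a set indexing $k$ of its entries of largest magnitude. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$, all constants being fixed. We always take $n$ to be sufficiently large.

\section{Signal Model and Problem Description}\label{sec:model}

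The matrix $\A$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $m/n\to\delta\in(0,1)$. Put $\mu=\mu_W(\delta)$, and recall that $0<\mu<\delta$ \cite{D}. By definition, (\ref{eq:l1}) recovers a vector with random support and signs with high probability when its limiting sparsity ratio is below $\mu$. Success depends only on the support and the signs, and permuting or negating columns preserves the law of $\A$. Hence all supports of a given size and all sign patterns succeed with the same probability, and the definition gives:
\begin{itemize}
\item[(W)] If $S$ is deterministic and $0<\lim |S|/n<\mu$, then with high probability $\one_S$ minimizes $\|\z\|_1$ subject to $\A\z=\A\one_S$.
\end{itemize}
The only other result quoted in the main proof is the following \cite[Theorem II.13]{DS}.
\begin{itemize}
\item[(S)] For a $d_1\times d_2$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries, $d_1\ge d_2$, and for $t>0$, each of the events $\sigma_{\min}<\sqrt{d_1}-\sqrt{d_2}-t$ and $\sigma_{\max}>\sqrt{d_1}+\sqrt{d_2}+t$ has probability at most $e^{-t^2/2}$.
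\end{itemize}

The signal $\x$ is independent of $\A$. Its support $K$ has size
\[
k=\lfloor(1+\epsilon)\mu n\rfloor
\]
for a small constant $\epsilon>0$, which places it above the threshold. Its nonzero entries are independent copies of a Gaussian variable $X$. Of the function $F(b)=\Prob(|X|<b)$ we use only that
\begin{equation}\label{eq:F}
F(b)>0\ \text{ for all } b>0,\qquad\text{and}\qquad F(b)\to0\ \text{ as } b\to0 .
\end{equation}

\section{Two-Step Weighted $\ell_1$ Algorithm}\label{sec:alg}

The method of \cite{KXAH} is Algorithm \ref{alg}. Any minimizer may be chosen in step 1, and ties in step 2 may be broken in any way.

\begin{algorithm}[h]
\caption{Two-step reweighted $\ell_1$ minimization \cite{KXAH}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\A$, $\y=\A\x$, the sparsity $k$, and a weight $\omega>1$.
\STATE Compute a solution $\hat\x$ of (\ref{eq:l1}).
\STATE Let $L$ be a $k$-support of $\hat\x$.
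\STATE Return a solution of
\begin{equation}\label{eq:weighted}
\min_{\A\z=\y}\ \|\z_L\|_1+\omega\|\z_{\overline L}\|_1 .
\end{equation}
\end{algorithmic}
\end{algorithm}

\begin{thm}[Weak threshold of Algorithm \ref{alg}]\label{thm:main}
For every $\delta\in(0,1)$ and every $\omega>1$ there is $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $\x$ has $\lfloor(1+\epsilon)\mu_W(\delta)n\rfloor$ i.i.d.\ Gaussian nonzero entries, then with high probability Algorithm \ref{alg} returns $\x$.
\end{thm}

This contains \cite[Theorem 4.1]{KXAH}, which asserts the conclusion for some weight and some $\epsilon$. We show first that $L$ misses little of $K$, and then that any such $L$ makes (\ref{eq:weighted}) exact.

\section{Approximate Support Recovery, Steps 1 and 2}\label{sec:support}

We need three facts. The first converts an error bound into a bound on $|K\setminus L|$, and is a form of \cite[Lemma 5.1]{KXAH}. Let $N(b)$ be the number of $i\in K$ with $|x_i|<b$.

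\begin{lem}\label{lem:overlap}
For every $b>0$ we have $|K\setminus L|\le N(b)+\|\hat\x-\x\|_1/b$.
\end{lem}

\begin{proof}
Let $\h=\hat\x-\x$. The sets $K\setminus L$ and $L\setminus K$ have equal size, so the choice of $L$ gives $\|\hat\x_{K\setminus L}\|_1\le\|\hat\x_{L\setminus K}\|_1=\|\h_{L\setminus K}\|_1$. Therefore
\[
b\,\bigl(|K\setminus L|-N(b)\bigr)\le\|\x_{K\setminus L}\|_1\le\|\hat\x_{K\setminus L}\|_1+\|\h_{K\setminus L}\|_1\le\|\h\|_1. \qedhere
\]
\end{proof}

The second fact says that null vectors are spread out. It follows from (S) and a union bound, as shown in Appendix \ref{app}.

\begin{lem}\label{lem:spread}
There is a constant $\kappa$, depending only on $\delta$, such that for any deterministic $T$ with $|T|\le\mu n$, with high probability
\begin{equation}\label{eq:spread}
\|\h_B\|_1\le\kappa\sqrt{|B|/n}\;\|\h_\Tc\|_1\qquad\text{for all }\h\in\ker\A\text{ and all }B\subseteq\{1,\dots,n\}.
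\end{equation}
\end{lem}

\subsection{Scaling Law by Rotation}

The third fact is the key step.

\begin{thm}[Scaling law]\label{thm:scale}
Let $0<\rho<1$. Let $T$ be a deterministic set with $0<\lim|T|/n<\rho^2\mu$, and let $\s$ be a deterministic vector with entries $\pm1$ on $T$ and $0$ elsewhere. Then with high probability
\[
|\langle\s,\h\rangle|\le\rho\,\|\h_\Tc\|_1\qquad\text{for all }\h\in\ker\A .
\]
\end{thm}

\begin{proof}
Fix $S\supseteq T$ of size $\lceil|T|/\rho^2\rceil$, so that $\lim|S|/n<\mu$. The vectors $\bu=\sqrt{|S|/|T|}\,\s$ and $\one_S$ are supported in $S$ and have the same Euclidean norm. Hence $\Q\bu=\one_S$ for some deterministic orthogonal matrix $\Q$ acting only on the coordinates in $S$.

The matrix $\A\Q^{\top}$ is again i.i.d.\ Gaussian, and its null space is $\Q\ker\A$. Apply (W) to it. With high probability, for every $\h\in\ker\A$ and every real $t$ close enough to $0$,
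\begin{align*}
0\le\|\one_S+t\Q\h\|_1-\|\one_S\|_1
&=t\langle\one_S,\Q\h\rangle+|t|\,\|(\Q\h)_{\overline S}\|_1\\
&=t\langle\bu,\h\rangle+|t|\,\|\h_{\overline S}\|_1 .
\end{align*}
Taking $t$ of either sign gives $|\langle\s,\h\rangle|\le\sqrt{|T|/|S|}\,\|\h_{\overline S}\|_1\le\rho\|\h_\Tc\|_1$.
\end{proof}

For $|T|/n\to(1-\epsilon_1)\mu$, the factor $C=1/\rho$ can be taken arbitrarily close to $1/\sqrt{1-\epsilon_1}$, the constant of \cite[Theorem 5.2]{KXAH}. The square root there is thus a ratio of Euclidean lengths.

\subsection{The Overlap Bound}

From now on, let $T\subseteq K$ be the $\lceil(1-2\epsilon)\mu n\rceil$-support of $\x$, with ties broken by index, and let $\s=\sgn(\x_T)$. Then
\begin{equation}\label{eq:tail}
|K\setminus T|\le3\epsilon\mu n\le3\epsilon k .
\end{equation}
The pair $(T,\s)$ is independent of $\A$, and by symmetry the probabilities in Lemma \ref{lem:spread} and Theorem \ref{thm:scale} depend on it only through $|T|$. So both results apply, and we may take $\rho=1-\epsilon$ because $1-2\epsilon<(1-\epsilon)^2$. With high probability, then, (\ref{eq:spread}) holds and
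\begin{equation}\label{eq:margin}
|\langle\s,\h\rangle|\le(1-\epsilon)\|\h_\Tc\|_1\qquad\text{for all }\h\in\ker\A .
\end{equation}
Nothing else about $\A$ is used in the rest of the main proof.

\begin{thm}[Approximate support recovery]\label{thm:support}
Let $\eta>0$. For every sufficiently small $\epsilon>0$, with high probability $|K\setminus L|\le2\eta n$.
\end{thm}

\begin{proof}
By (\ref{eq:F}) we can choose $b>0$ with $F(b)<\eta$, put $a=\eta b/(6\kappa)$, and require $0<\epsilon<F(a)/3$. By the law of large numbers, with high probability $N(b)\le\eta n$ and $N(a)\ge3\epsilon k$. The set $K\setminus T$ indexes the smallest nonzero entries of $\x$, so by (\ref{eq:tail}) they all have magnitude below $a$. Thus $\|\x_\Tc\|_1\le3\epsilon an$.

Let $\h=\hat\x-\x\in\ker\A$. The increment $|x_i+h_i|-|x_i|$ is at least $s_ih_i$ on $T$, and at least $|h_i|-2|x_i|$ off $T$. By the minimality of $\hat\x$ and (\ref{eq:margin}),
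\[
0\ge\|\x+\h\|_1-\|\x\|_1\ge\langle\s,\h\rangle+\|\h_\Tc\|_1-2\|\x_\Tc\|_1\ge\epsilon\|\h_\Tc\|_1-6\epsilon an .
\]
The factor $\epsilon$ cancels, and (\ref{eq:spread}) with $B=\{1,\dots,n\}$ gives
\begin{equation}\label{eq:error}
\|\hat\x-\x\|_1\le\kappa\|\h_\Tc\|_1\le6\kappa an .
\end{equation}
The right side equals $\eta bn$, so Lemma \ref{lem:overlap} completes the proof.
\end{proof}

\section{Perfect Recovery, Step 3}\label{sec:perfect}

The analysis of the last step is deterministic. Given $\omega>1$, fix $\eta\in(0,\mu)$ so small that
\begin{equation}\label{eq:eta}
2\omega\kappa\sqrt{7\eta}<\omega-1 .
\end{equation}

\begin{thm}\label{thm:perfect}
Suppose that $\epsilon\le\eta$ and that (\ref{eq:spread}) and (\ref{eq:margin}) hold. Then for every set $L$ of size $k$ with $|K\setminus L|\le2\eta n$, the vector $\x$ is the unique solution of (\ref{eq:weighted}).
\end{thm}

\begin{proof}
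Let $B=(K\setminus L)\cup(L\setminus K)\cup(K\setminus T)$, so that $|B|\le7\eta n$ by (\ref{eq:tail}). Take a nonzero $\h\in\ker\A$. Then $\h_\Tc\ne0$ by (\ref{eq:spread}). Moving from $\x$ to $\x+\h$ changes the objective by $\sum_i\Delta_i$, where $\Delta_i=w_i(|x_i+h_i|-|x_i|)$, with $w_i=1$ on $L$ and $w_i=\omega$ off $L$. We compare $\Delta_i$ with
\[
e_i=s_ih_i\quad(i\in T),\qquad e_i=\omega|h_i|\quad(i\notin T).
\]
An index outside $B$ lies either in $T\cap L$ or outside $K\cup L$, and in both cases $\Delta_i\ge e_i$. For $i\in B$ we use $|\Delta_i|,|e_i|\le\omega|h_i|$. Summing, and applying (\ref{eq:margin}), (\ref{eq:spread}) and (\ref{eq:eta}), we get
\[
\sum_i\Delta_i\ \ge\ \langle\s,\h\rangle+\omega\|\h_\Tc\|_1-2\omega\|\h_B\|_1\ \ge\ \bigl(\omega-1-2\omega\kappa\sqrt{7\eta}\bigr)\|\h_\Tc\|_1\ >\ 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With $\eta$ as in (\ref{eq:eta}), choose $\epsilon_0\le\eta$ so that Theorem \ref{thm:support} applies to all $\epsilon\le\epsilon_0$. With high probability (\ref{eq:spread}) and (\ref{eq:margin}) hold and $|K\setminus L|\le2\eta n$. By Theorem \ref{thm:perfect}, step 3 then returns $\x$.
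\end{proof}

\section{Generalization Beyond Gaussians}\label{sec:general}

\subsection{Other Distributions}

The proof above applies word for word to any distribution satisfying (\ref{eq:F}), with $\epsilon_0$ depending on the distribution. No symmetry or moment assumption is needed. This covers the class treated in \cite[Section 7]{KXAH}, namely continuous densities with a nonzero derivative of some order $r\ge0$ at the origin. For these, $F(a)\ge ca^{r+1}$ near $0$ for some $c>0$. The bound (\ref{eq:error}) required only $F(a)>3\epsilon$, so it gives $\|\hat\x-\x\|_1/n=O(\epsilon^{1/(r+1)})$, which is the rate of \cite[Lemma 7.2]{KXAH}.

\subsection{Arbitrary Amplitudes}

Condition (\ref{eq:F}) excludes signals with entries $\pm1$, and an improvement valid for all signals is left as an open direction in \cite{KXAH}. Xu and Cho \cite{XC} obtain one by changing the matrix, whose columns they rescale at random. Donoho, Johnstone and Montanari \cite{DJM} report a small gain in the minimax sense for certain message passing decoders. We show that neither the matrix nor the decoder has to be changed.

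\begin{thm}\label{thm:universal}
For every $\delta\in(0,1)$ and $\omega>1$ there is $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. If $\x$ is any vector independent of $\A$ with $\lfloor(1+\epsilon)\mu_W(\delta)n\rfloor$ nonzero entries, then with high probability Algorithm \ref{alg} returns $\x$.
\end{thm}

For this extension only, we quote two more results. Let $\g$ be a standard Gaussian vector in $\mathbb R^n$. First, the formula for the weak threshold \cite[Theorem II and Proposition 4.5]{ALMT} provides $\tau>0$ with
\begin{equation}\label{eq:formula}
\delta=\mu(1+\tau^2)+(1-\mu)q,\qquad q=\E(|g_1|-\tau)_+^2 .
\end{equation}
Second, for a subset $\Omega$ of the unit sphere let $\mathcal W(\Omega)=\E\sup_{\bu\in\Omega}\langle\g,\bu\rangle$. Gordon's theorem (\cite{Gordon}; see \cite[Theorem 9.21]{FR}) states that for $t>0$,
\begin{equation}\label{eq:gordon}
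\Prob\Bigl(\inf_{\bu\in\Omega}\|\A\bu\|_2\le\tfrac{m}{\sqrt{m+1}}-\mathcal W(\Omega)-t\Bigr)\le e^{-t^2/2}.
\end{equation}
As in \cite{Stojnic,CRPW}, we bound a width by approximating $\g$ with a scaled subgradient of the $\ell_1$ norm. The one change is that we set the subgradient to zero on a few coordinates where the approximation is worst.

\begin{proof}[Proof of Theorem \ref{thm:universal}]
The distribution of $\x$ entered the main proof only in Theorem \ref{thm:support}. So it suffices to prove the conclusion of that theorem for $\eta$ as in (\ref{eq:eta}), uniformly over deterministic $\x$. Let $p=\Prob(g_1>3/\eta)$ and $\epsilon\le\tau p$. Let $R$ index the $\lfloor\eta n\rfloor$ nonzero entries of $\x$ of smallest magnitude, and let $b=\|\x_R\|_\infty$. Then $N(b)\le\eta n$. Put
\[
\Omega=\bigl\{\h/\|\h\|_2\ :\ \|\x+\h\|_1\le\|\x\|_1,\ \ \|\h\|_2\ge\eta b\sqrt n\bigr\}.
\]
If $\ker\A$ misses $\Omega$, then $\|\hat\x-\x\|_1\le\sqrt n\|\hat\x-\x\|_2\le\eta bn$, and Lemma \ref{lem:overlap} gives $|K\setminus L|\le2\eta n$. By (\ref{eq:gordon}), it is therefore enough to show that $\mathcal W(\Omega)\le(\sqrt\delta-\tau p)\sqrt n$ when $\Omega$ is nonempty.

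Let $D=\{i\in R:\sgn(x_i)g_i<-3/\eta\}$, so that $\E|D|=p\lfloor\eta n\rfloor$. Set $v_i=0$ on $D$ and $v_i=\tau\sgn(x_i)$ on $K\setminus D$. Off $K$, let $v_i$ be the point of $[-\tau,\tau]$ nearest to $g_i$. For $\h$ as in the definition of $\Omega$,
\[
\langle\bv,\h\rangle\le\tau\|\x+\h\|_1-\langle\bv,\x\rangle\le\tau\|\x_D\|_1\le\tau b|D|\le\frac{\tau|D|}{\eta\sqrt n}\,\|\h\|_2 .
\]
Writing $\g=(\g-\bv)+\bv$, we obtain $\mathcal W(\Omega)\le\E\|\g-\bv\|_2+\tau p\sqrt n$. For $i\in D$, using $0$ in place of $\tau\sgn(x_i)$ lowers $(g_i-v_i)^2$ by $\tau^2-2\tau\sgn(x_i)g_i\ge6\tau/\eta$. Hence, by (\ref{eq:formula}),
\begin{align*}
\E\|\g-\bv\|_2^2&\le k(1+\tau^2)+(n-k)q-\frac{6\tau}{\eta}\,\E|D|\\
&\le(1+\epsilon)\delta n-5\tau pn\le(\delta-4\tau p)n .
\end{align*}
Since $\delta<1$, this gives $\E\|\g-\bv\|_2\le(\sqrt\delta-2\tau p)\sqrt n$, and the bound on $\mathcal W(\Omega)$ follows.
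\end{proof}

The gain certified here is proportional to the Gaussian tail $p$ and is extremely small. It is consistent with the experiments of \cite{CWB,KXAH}, in which no gain is visible for $\pm1$ signals.

\section{Conclusion}

The threshold improvement of \cite{KXAH} follows from two inequalities on the null space of $\A$. Inequality (\ref{eq:margin}) is the definition of the weak threshold seen after a rotation, and inequality (\ref{eq:spread}) comes from singular value bounds. We have not tried to optimize $\epsilon_0$, and our argument does not explain the size of the gains seen in simulations.

\appendix

\section{Proof of Lemma \ref{lem:spread}}\label{app}

Let $\gamma=(\sqrt\delta-\sqrt\mu)/3>0$. Choose $\alpha>0$ so small that $\sqrt{\mu+\alpha}<\sqrt\mu+\gamma$ and $\alpha\log(e/\alpha)<\gamma^2/2$, and put $j=\lceil\alpha n\rceil$. Then $\sqrt m-\sqrt{|T|+j}\ge2\gamma\sqrt n$. By (S), for each $J\subseteq\Tc$ of size $j$ the bound $\sigma_{\min}(\A_{T\cup J})\ge\gamma\sqrt n$ fails with probability at most $e^{-\gamma^2n/2}$. There are at most $(en/j)^j$ such sets, so with high probability it holds for all of them. By (S) applied to $\A^\top$, also $\sigma_{\max}(\A)\le3\sqrt n$ with high probability.

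Given $\h\in\ker\A$, let $J\subseteq\Tc$ index its $j$ entries of largest magnitude outside $T$, and let $U=T\cup J$. Then
\[
\|\h_{\overline U}\|_2^2\le\|\h_{\overline U}\|_\infty\|\h_{\overline U}\|_1\le\|\h_\Tc\|_1^2/j .
\]
Since $\A\h_U=-\A\h_{\overline U}$, we have $\gamma\|\h_U\|_2\le3\|\h_{\overline U}\|_2$. Thus $\|\h\|_2\le\kappa\|\h_\Tc\|_1/\sqrt n$ with $\kappa=(1+3/\gamma)/\sqrt\alpha$. Finally, $\|\h_B\|_1\le\sqrt{|B|}\,\|\h\|_2$ for every $B$. \qed

\end{document}
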